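\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Assumption}{Assumption}[section]
\newtheorem{Problem}{Problem}[section]
\newtheorem{Remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bS}{\boldsymbol{\Sigma}}
\newcommand{\bP}{\boldsymbol{\Phi}}
\newcommand{\bo}{\boldsymbol{\omega}}
\newcommand{\bg}{\boldsymbol{\gamma}}
\title{\bf The Order of Near-Optimal Linear Decentralized Strategies in Backward Mean Field Games and Teams with Correlated Noises}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad We consider the finite-population backward linear-quadratic games and teams of Si and Shi with correlated private noises, and ask how many state variables a linear decentralized strategy needs to reach accuracy $\varepsilon$. We assume that the terminal states are affine in $W_k(T)$, that the game is monotone, and that all agents face the same list of correlations, lying in $(-1,1)$ and not all zero. Let $\lambda_1,\lambda_2,\ldots$ be the distinct products of the nonzero correlations, in order of decreasing modulus. In state dimension $n$, we construct strategies of order $d$ whose Nash error, or social loss, is at most $e^{cd}|\lambda_1\cdots\lambda_{\lfloor d/n\rfloor}|^2$. For scalar systems with smooth nondegenerate coefficients and a nonzero solution, we prove that the least possible error is $|\lambda_1\cdots\lambda_d|^{2+o(1)}$. This requires a separation condition on the correlations, which holds, for example, if they are all equal or all rational. The minimal order then grows like $(\log 1/\varepsilon)^{r/(r+1)}$, where $r$ is the largest number of multiplicatively independent correlations.

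\vspace{2mm}
\noindent{\bf Keywords:}\quad Mean field games, mean field teams, backward stochastic differential equation, correlated noises, controller order, higher-order expectations

\vspace{2mm}
\noindent{\bf Mathematics Subject Classification:}\quad 93E20, 60H10, 49N80, 93B11, 91A15

\section{Introduction}

Mean field games \cite{HMC,LL} replace a large population by a limit in order to obtain strategies that use only local information and few state variables. In linear-quadratic models the limit can sometimes be avoided. Wang et al.\ \cite{WZFL} found exact decentralized solutions for finite populations with forward dynamics. Si and Shi \cite{SS} treated agents governed by backward stochastic differential equations (BSDEs), using the decoupling method of \cite{LZ,LSX}. In their model the martingale integrand $z_k$ enters the generator through a term $Cz_k$. For terminal states such as $W_k(T)$, each agent can compute its strategy by running a linear stochastic differential equation (SDE) of dimension $n+1$, where $n$ is the state dimension.

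This small dimension relies on the independence of the private noises. Under correlation, an agent's noise tells it something about the states of the others, about their forecasts, about their forecasts of forecasts, and so on. This is the regress described by Townsend \cite{Tow}. Huo and Takayama \cite{HT} showed that linear models with exogenous ARMA signals nevertheless have finite-state solutions, and that this can fail for endogenous signals. Babichenko \cite{Bab} described equilibria with endogenous signals by impulse-response functions. In applications the hierarchy of forecasts is often truncated, as in \cite{GSS}, and under contraction conditions the resulting error is geometric in the number of orders kept \cite{WY,Nim}. In nonlinear filtering there are nonexistence theorems for finite-dimensional filters \cite{HMS} and factorial error bounds for truncated Wiener chaos expansions \cite{LMR}. We know of no earlier result that determines the best accuracy attainable with a given number of states in a game with such a regress.

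In this paper we study that question for the model of \cite{SS}. We keep its dynamics, costs and information structure, and let the noises have correlations $\rho_{jk}\in(-1,1)$, $j\ne k$. We assume that all agents face the same list of correlations, that the terminal states are affine in $W_k(T)$, and that the game is monotone. Let $\lambda_1,\lambda_2,\ldots$ be the distinct products of the nonzero correlations, with repeated factors allowed, in order of decreasing modulus. Our results are the following.
\begin{itemize}
\item In any state dimension $n$, we construct linear strategies of order $d$ with error at most $e^{cd}|\lambda_1\cdots\lambda_{\lfloor d/n\rfloor}|^2$ (Theorem \ref{upper}). The error is measured against all decentralized strategies.
\item For smooth nondegenerate scalar systems, and under a separation condition on the correlations, the least error of order-$d$ linear strategies is $|\lambda_1\cdots\lambda_d|^{2+o(1)}$ (Theorem \ref{lower}). For a common correlation $\rho\neq0$, the minimal order is therefore asymptotic to $\sqrt{\log\varepsilon/\log|\rho|}$. This expression is the same for the game and the team, and does not involve the weights, the horizon or the population size.
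\item Under the same conditions, the minimal order grows like $(\log1/\varepsilon)^{r/(r+1)}$, where $r$ is the multiplicative rank of the correlations. For four agents, the lists $(\frac12,\frac14,\frac18)$, $(\frac12,\frac13,\frac16)$ and $(\frac12,\frac13,\frac15)$ give the exponents $\frac12$, $\frac23$ and $\frac34$. The separation condition cannot be dropped.
\item The phenomenon needs both correlation and the term $Cz_k$. If either is absent, order $n+1$ is exact.
\end{itemize}

Products of correlations appear for a simple reason. Agent $k$'s forecast of agent $j$'s forecast of a functional of $W_i$ multiplies its $m$th Wiener chaos by $(\rho_{kj}\rho_{ji})^m$. Two chains of forecasts thus act in the same way when their products of correlations agree.

Our construction applies Richardson extrapolation \cite{Sid} to the chaos index. Our lower bound starts from the classical link between the order of a bilinear system and the rank of its Hankel operator \cite{Isi,Fli}. The main work is a quantitative proof that each product $\lambda_i$ can be detected in the exact strategy near the terminal time.

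Section 2 states the problem. Section 3 constructs the strategies, and Section 4 proves the matching lower bound. Section 5 gives examples, and Section 6 concludes.

\section{Problem formulation}

Fix $T>0$ and $N\ge2$. Let $(W_1,\ldots,W_N)$ be a Brownian motion with $d\langle W_j,W_k\rangle=\rho_{jk}\,dt$ and $\rho_{kk}=1$. Let $\mathcal U_k^{ad}$ be the space of square-integrable $\R^{n'}$-valued processes adapted to the augmented filtration of $W_k$. We write $\|\cdot\|$ for $L^2$ norms, and $|\cdot|$ for Euclidean and operator norms. A real square matrix $X$ is \emph{accretive} if $\langle Xv,v\rangle\ge0$ for all $v$. The letter $c$ denotes positive constants that may change from line to line. These, and the constants implicit in $\asymp$ and $O(\cdot)$, may depend on the data, including $N$, but not on the order $d$.

As in \cite{SS}, agent $k$ chooses $u_k\in\mathcal U_k^{ad}$ and has the $\R^n$-valued state
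\begin{equation}\label{state}
dx_k=(Ax_k+Bu_k+Cz_k+f)\,dt+z_k\,dW_k,\qquad x_k(T)=\xi_0+\xi_1W_k(T),
\end{equation}
where $\xi_0,\xi_1\in\R^n$. With $x^{(N)}=\frac1N\sum_jx_j$, its cost is
\[
\mathcal J_k(u)=\frac12\E\int_0^T\Big(|x_k-\Gamma_1x^{(N)}-\eta_1|_Q^2+|u_k|_R^2+|z_k|_H^2\Big)dt+\frac12|x_k(0)-\Gamma_0x^{(N)}(0)-\eta_0|_G^2 .
\]
The social cost is $\mathcal J_{soc}=\sum_k\mathcal J_k$. To treat the game (\textbf{PG}) and the team (\textbf{PS}) together, put $S=BR^{-1}B^\top$ and
\[
\begin{array}{llll}
(\textbf{PG}):& Q_a=(I-\Gamma_1/N)^\top Q,& Q_b=Q_a\Gamma_1,&\bar\eta_1=Q_a\eta_1,\\[1mm]
(\textbf{PS}):& Q_a=Q,& Q_b=Q-(I-\Gamma_1)^\top Q(I-\Gamma_1),&\bar\eta_1=(I-\Gamma_1)^\top Q\eta_1 .
\end{array}
\]
Define $G_a,G_b,\bar\eta_0$ from $G,\Gamma_0,\eta_0$ by the same formulas.

\begin{Assumption}\label{A1}
The coefficients are deterministic, $A,B,C,Q,R,H,\Gamma_1$ are bounded and measurable, and $f,\eta_1\in L^2$. The weights are symmetric, $Q,H,G\ge0$, and $R$ is uniformly positive definite. The matrices $Q_a$, $Q_a-Q_b$, $G_a$ and $G_a-G_b$ are accretive.
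\end{Assumption}

The last condition is what we mean by monotonicity. It always holds for the team, and it holds for the scalar game if $\Gamma_0,\Gamma_1\le1$.

\begin{Assumption}\label{A2}
The rows of $(\rho_{jk})$ are permutations of one another. The off-diagonal entries lie in $(-1,1)$ and are not all zero.
\end{Assumption}

A \emph{linear strategy of order $d$} for agent $k$ has the form
\begin{equation}\label{filter}
u_k=F_0Y+f_0,\qquad dY=(F_1Y+f_1)\,dt+(F_2Y+f_2)\,dW_k,\qquad Y(0)\in\R^d,
\end{equation}
where the $F_i(\cdot)$ are bounded and the $f_i(\cdot)$ are square-integrable deterministic functions. They may depend arbitrarily on $k$, on $d$ and on the data. The \emph{error} of a profile $u$ is
\[
\mathcal E(u)=\max_k\Big[\mathcal J_k(u)-\inf_{v\in\mathcal U_k^{ad}}\mathcal J_k(v;u_{-k})\Big]\ \text{ for (\textbf{PG})},\qquad
\mathcal E(u)=\mathcal J_{soc}(u)-\inf\mathcal J_{soc}\ \text{ for (\textbf{PS})},
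\]
where the last infimum is over $\prod_k\mathcal U_k^{ad}$.

\begin{Problem}
Let $\varepsilon_d$ be the infimum of $\mathcal E(u)$ over all profiles of linear strategies of order $d$. Find the rate of decay of $\varepsilon_d$, and hence the growth of $d(\varepsilon)=\min\{d:\varepsilon_d<\varepsilon\}$ as $\varepsilon\to0$.
\end{Problem}

Let $\varrho_1,\ldots,\varrho_\nu$ be the distinct nonzero off-diagonal correlations. We call them the \emph{generators}, and put $\bar\varrho=\max_l|\varrho_l|$. If $\varrho_l$ occurs $N\pi_l$ times in each row, then
\[
\omega_m:=\frac1N\sum_j\rho_{jk}^m=\frac1N+\sum_l\pi_l\varrho_l^m\quad(m\ge1),\qquad\omega_0:=1.
\]
The matrix $(\rho_{jk}^m)$ is positive semidefinite by Schur's product theorem, so $0\le\omega_m\le1$.

Let $\Lambda$ be the set of all finite products of generators, including the empty product. List its elements without repetition as $1=\lambda_0,\lambda_1,\lambda_2,\ldots$, with nonincreasing modulus. Put
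\[
\ell(\lambda)=\log\frac1{|\lambda|},\qquad \ell_i=\ell(\lambda_i),\qquad \cL_d=\ell_1+\cdots+\ell_d .
\]
The \emph{multiplicative rank} $r\ge1$ is the dimension over $\mathbb Q$ of the span of $\ell(\varrho_1),\ldots,\ell(\varrho_\nu)$.

\begin{Lemma}\label{count}
We have $\ell_d\asymp d^{1/r}$, $\cL_d\asymp d\ell_d$ and $\sum_i|\lambda_i|<\infty$. An interval of length $2$ contains $\ell_i$ for at most $c\,\ell_d^{\,r-1}$ indices $i\le d$.
\end{Lemma}

\begin{proof}
The additive group generated by the $\ell(\varrho_l)$ is free of rank $r$. Fix a basis of it. If $\ell(\lambda)\le x$, then $\lambda$ is a product of $O(x)$ generators, so the coordinates of $\ell(\lambda)$ are $O(x)$. Since $\ell$ is at most two-to-one, there are $O(x^r)$ such $\lambda$ for $x\ge1$. Fixing all coordinates but one shows that $O(x^{r-1})$ of them have $\ell(\lambda)$ in a given interval of length $2$. Conversely, the products of $r$ independent generators give at least $cx^r$ elements with $\ell(\lambda)\le x$. The assertions follow.
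\end{proof}

\section{Design of low-order decentralized strategies}

Assumptions \ref{A1} and \ref{A2} hold from now on.

\subsection{The exact strategy}

We first reduce the problem to approximation in $L^2$.

\begin{Lemma}\label{equiv}
The game has a unique Nash equilibrium, and the team has a unique optimum. Denoting either by $u^*$, we have $\mathcal E(u)\asymp\sum_k\|u_k-u_k^*\|^2$ for all admissible $u$.
\end{Lemma}

\begin{proof}
Vary $u_k$ in a direction $v_k$, and let $(\Delta x_k,\Delta z_k)$ be the resulting variation of the state. The derivative of $\mathcal J_k$ in the game, or of $\mathcal J_{soc}$ in the team, is
\begin{equation}\label{grad}
\begin{aligned}
\langle\nabla_k(u),v_k\rangle={}&\E\int_0^T\Big(\langle Q_ax_k-Q_bx^{(N)}-\bar\eta_1,\Delta x_k\rangle+\langle Ru_k,v_k\rangle+\langle Hz_k,\Delta z_k\rangle\Big)dt\\
&+\langle G_ax_k(0)-G_bx^{(N)}(0)-\bar\eta_0,\Delta x_k(0)\rangle .
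\end{aligned}
\end{equation}
The map $\nabla=(\nabla_k)_k$ is affine, and its linear part $\mathcal M$ is bounded by the standard BSDE estimate. For any vectors $x_1,\ldots,x_N$,
\[
\sum_k\langle Q_ax_k-Q_bx^{(N)},x_k\rangle=\sum_k\langle Q_a(x_k-x^{(N)}),x_k-x^{(N)}\rangle+N\langle(Q_a-Q_b)x^{(N)},x^{(N)}\rangle\ge0,
\]
and likewise for $G_a,G_b$. Hence $\langle\mathcal Mv,v\rangle\ge c\|v\|^2$. By the Lax--Milgram theorem, $\nabla$ has a unique zero $u^*$, and $\|\nabla(u)\|\asymp\|u-u^*\|$. By convexity, the zeros of $\nabla$ are exactly the equilibria, or the optima.

For the team, $\mathcal E(u)=\frac12\langle\mathcal M(u-u^*),u-u^*\rangle$. In the game, agent $k$ gains $\frac12\langle\mathcal M_{kk}^{-1}\nabla_k(u),\nabla_k(u)\rangle\asymp\|\nabla_k(u)\|^2$ from its best deviation. Both give the stated equivalence.
\end{proof}

Put $\mathsf Q_m=Q_a-\omega_mQ_b$, which is accretive, and $\Psi(X)=X(I+HX)^{-1}$. In place of the two Riccati equations for $\Sigma$ and $K$ in \cite{SS}, we need the sequence
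\begin{equation}\label{ric}
\dot\Sigma_m=A\Sigma_m+\Sigma_mA^\top+\Sigma_m\mathsf Q_m\Sigma_m-S-C\Psi(\Sigma_{m+1})C^\top,\qquad\Sigma_m(T)=0,\qquad m\ge0 .
\end{equation}

\begin{Proposition}\label{ricprop}
System (\ref{ric}) has a unique solution for which $\Sigma_m$ and $(I+H\Sigma_m)^{-1}$ are bounded uniformly in $m$ and $t$. Moreover, $I+(G_a-G_b)\Sigma_0(0)$ is invertible.
\end{Proposition}

\begin{proof}
Let $h(t)=e^{c_1(T-t)}$ with $c_1=\sup_t(2|A|+|S|+|C|^2)$, and define the compact set
\[
\mathcal K(t)=\{X:\ |Xv|^2\le h(t)\langle Xv,v\rangle\text{ for all }v\}.
\]
Let $X\in\mathcal K(t)$, let $H'$ be accretive, and put $v=(I+H'X)w$. Then
\[
\langle Xw,v\rangle\ge\langle Xw,w\rangle\ge|Xw|^2/h .
\]
Thus $v=0$ forces $Xw=0$ and then $w=0$, so $I+H'X$ is invertible. Taking $H'=H$ also gives $\Psi(X)\in\mathcal K(t)$. The identities $(I+HX)^{-1}=I-H\Psi(X)$, $(I+XH)^{-1}=I-\Psi(X)H$ and
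\begin{equation}\label{lip}
\Psi(X)-\Psi(X')=(I+XH)^{-1}(X-X')(I+HX')^{-1}
\end{equation}
show that these inverses are bounded and that $\Psi$ is Lipschitz on $\mathcal K(t)$, uniformly in $t$.

Take a continuous function $X(t)\in\mathcal K(t)$ and put $\widetilde S=S+C\Psi(X)C^\top$. By the Cauchy--Schwarz inequality, $|\widetilde Sv|^2\le(|S|+|C|^2h)\langle\widetilde Sv,v\rangle$. Let $\Sigma$ be the maximal solution of the $m$th equation with $X$ in place of $\Sigma_{m+1}$. For any solution of $\dot p=-(A^\top+\mathsf Q_m\Sigma)p$, the vector $x=\Sigma p$ satisfies $\dot x=Ax-\widetilde Sp$ and $x(T)=0$. Young's inequality and the choice of $c_1$ give
\[
-\frac d{dt}\frac{|x|^2}h\le\langle\widetilde Sp,p\rangle\le\langle\widetilde Sp,p\rangle+\langle\mathsf Q_mx,x\rangle=-\frac d{dt}\langle x,p\rangle .
\]
Integrating over $[t,T]$ shows that $\Sigma(t)\in\mathcal K(t)$. In particular, $\Sigma$ exists on $[0,T]$.

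We have defined a map $(X_m)\mapsto(\Sigma_m)$ on sequences of continuous $\mathcal K$-valued functions. By Gronwall's inequality,
\[
\sup_m|\Sigma_m-\Sigma_m'|(t)\le c\int_t^T\sup_m|X_m-X_m'|\,ds .
\]
Some iterate of the map is therefore a contraction, which gives existence. Uniqueness in the stated class follows from (\ref{lip}) and Gronwall's inequality. For the last assertion, take $H'=G_a-G_b$.
\end{proof}

Let $W$ be a standard scalar Brownian motion. Put
\[
a_m=-A^\top-\mathsf Q_m\Sigma_m,\qquad b_m=-(I+H\Sigma_{m+1})^{-1}C^\top .
\]
Define deterministic functions $\phi_0,\phi_1$ by $\phi_i(T)=\xi_i$ and
\[
\dot\phi_1=(A+\Sigma_1\mathsf Q_1)\phi_1,\qquad
\dot\phi_0=(A+\Sigma_0\mathsf Q_0)\phi_0+C(I+\Sigma_1H)^{-1}\phi_1+f-\Sigma_0\bar\eta_1 .
\]
Then solve successively
\begin{equation}\label{ladder}
\left\{\begin{aligned}
dp^0&=(a_0p^0-\mathsf Q_0\phi_0+\bar\eta_1)\,dt,\\
dp^1&=(a_1p^1-\mathsf Q_1\phi_1W)\,dt+\big(b_0p^0-(I+H\Sigma_1)^{-1}H\phi_1\big)\,dW,\\
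dp^m&=a_mp^m\,dt+b_{m-1}p^{m-1}\,dW,\qquad m\ge2 .
\end{aligned}\right.
\end{equation}
The initial conditions are $p^m(0)=0$ for $m\ge1$ and $p^0(0)=\bar\eta_0-(G_a-G_b)(\Sigma_0p^0+\phi_0)(0)$. The last equation has a unique solution by Proposition \ref{ricprop}. The variable $p^m(t)$ lies in the $m$th Wiener chaos, and It\^o's isometry gives $\E|p^m(t)|^2\le c^{m+1}/m!$. Let $p=\sum_mp^m$.

\begin{Proposition}\label{exact}
The strategy $u_k^*$ is the process $-R^{-1}B^\top p$ evaluated at $W=W_k$.
\end{Proposition}

\begin{proof}
Put $\varphi^0=\phi_0$, $\varphi^1=\phi_1W$, and $\varphi^m=0$ for $m\ge2$. Define
\[
x^m=\Sigma_mp^m+\varphi^m,\qquad z^m=(I+\Sigma_{m+1}H)^{-1}\big(\delta_{m0}\phi_1-\Sigma_{m+1}C^\top p^m\big).
\]
Then $C^\top p^m+Hz^m=(I+H\Sigma_{m+1})^{-1}(C^\top p^m+\delta_{m0}H\phi_1)$. With $z^{-1}=p^{-1}=0$, equations (\ref{ric}) and (\ref{ladder}) give
\[
\begin{aligned}
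dx^m&=(Ax^m-Sp^m+Cz^m+\delta_{m0}f)\,dt+z^{m-1}dW,\\
dp^m&=-(A^\top p^m+\mathsf Q_mx^m-\delta_{m0}\bar\eta_1)\,dt-(C^\top p^{m-1}+Hz^{m-1})\,dW .
\end{aligned}
\]
Sum over $m$. The pair $(x,z)=\sum_m(x^m,z^m)$ solves (\ref{state}) with $u=-R^{-1}B^\top p$, and
\[
dp=-\Big(A^\top p+\sum_m\mathsf Q_mx^m-\bar\eta_1\Big)dt-(C^\top p+Hz)\,dW,\qquad p(0)=\bar\eta_0-(G_a-G_b)x(0).
\]

For Wiener functionals $X,X'$ with chaos components $X^m,X'^m$, the isometry for iterated integrals gives Mehler's identity
\begin{equation}\label{mehler}
\E\langle X(W_j),X'(W_k)\rangle=\sum_{m\ge0}\rho_{jk}^m\,\E\langle X^m,X'^m\rangle,\qquad 0^0=1 .
\end{equation}
So, for the profile $u_j=u(W_j)$, the expression $Q_ax_k-Q_bx^{(N)}$ in (\ref{grad}) may be replaced by $\sum_m\mathsf Q_mx^m(W_k)$. It\^o's formula for $\langle p,\Delta x_k\rangle$ then turns (\ref{grad}) into $\E\int_0^T\langle Ru+B^\top p,v_k\rangle dt$, which is zero.
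\end{proof}

\subsection{Closing the system by extrapolation}

We next show that the coefficients in (\ref{ladder}) are sums of the geometric sequences $m\mapsto\lambda^m$, $\lambda\in\Lambda$. For an integer $\sigma\ge0$, let $\mathfrak A_\sigma$ consist of the formal sums
\[
F=\sum_{\lambda\in\Lambda}F_\lambda[\lambda],\qquad F_\lambda\in\R^{n\times n},\qquad\|F\|_\sigma:=\sum_\lambda|F_\lambda||\lambda|^\sigma<\infty .
\]
With the product $[\lambda][\lambda']=[\lambda\lambda']$, this is a Banach algebra with unit $[1]$. For $m\ge\sigma$, the evaluation $F(m)=\sum_\lambda F_\lambda\lambda^m$ is a contractive homomorphism. So is the shift $\theta F=\sum_\lambda\lambda F_\lambda[\lambda]$, which satisfies
\[
(\theta F)(m)=F(m+1),\qquad\|\theta^jF\|_\sigma=\|F\|_{\sigma+j}.
\]
Let $\bo=\frac1N[1]+\sum_l\pi_l[\varrho_l]$, so that $\bo(m)=\omega_m$ for $m\ge1$. Finally, define $\Phi_m$ and $g_m$ by
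\[
\dot\Phi_m=a_m\Phi_m,\qquad\Phi_m(T)=I,\qquad g_m=\Phi_{m+1}^{-1}b_m\Phi_m .
\]

\begin{Lemma}\label{alg}
There are $m_0\ge2$ and bounded $\mathfrak A_{m_0}$-valued functions $\bS(t)$, $\bP(t)$, $\bP(t)^{-1}$, $\mathbf g(t)$ whose evaluations at every $m\ge m_0$ are $\Sigma_m(t)$, $\Phi_m(t)$, $\Phi_m(t)^{-1}$, $g_m(t)$. They are $C^\infty$ in $t$ if $A,B,C,Q,R,H,\Gamma_1$ are.
\end{Lemma}

\begin{proof}
Consider in $\mathfrak A_\sigma$ the equation
\begin{equation}\label{ricalg}
\dot{\bS}=A\bS+\bS A^\top+\bS(Q_a-\bo Q_b)\bS-S-C\Psi(\theta\bS)C^\top,\qquad\bS(T)=0 .
\end{equation}
Proposition \ref{ricprop} also applies when every $\omega_m$ is replaced by $1/N$. By uniqueness, its solution is then a constant sequence $\Sigma_\infty$. Thus $\Sigma_\infty[1]$ solves (\ref{ricalg}) with $\frac1N[1]$ in place of $\bo$.

By the Neumann series, the right-hand side is defined and Lipschitz in a tube around $\Sigma_\infty[1]$, with radius and Lipschitz constant independent of $\sigma$. Moreover, $\|\bo-\frac1N[1]\|_\sigma\le\bar\varrho^{\,\sigma}$. Gronwall's inequality therefore gives a solution on $[0,T]$ inside the tube when $\sigma=m_0$ is large. Its evaluations solve (\ref{ric}) for $m\ge m_0$, so they equal $\Sigma_m$ by the same uniqueness argument.

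Now solve $\dot{\bP}=-(A^\top+(Q_a-\bo Q_b)\bS)\bP$ with $\bP(T)=[1]$, and put
\[
\mathbf g=-(\theta\bP)^{-1}(I+H\theta\bS)^{-1}C^\top\bP .
\]
Smoothness in $t$ follows from the differential equations.
\end{proof}

We shall use the kernels
\begin{equation}\label{kernel}
\mathbf k_j(t_1,\ldots,t_j,t)=\theta^j\bP(t)\,\theta^{j-1}\mathbf g(t_j)\cdots\theta\mathbf g(t_2)\,\mathbf g(t_1),\qquad\|\mathbf k_j\|_{m_0}\le c^{j+1},\qquad j\ge0.
\end{equation}
For $M\ge1$, define weights $w_i$ by
\[
P_M(\zeta)=\prod_{i=0}^{M-1}(\zeta-\lambda_i)=\sum_{i=0}^Mw_i\zeta^i,
\]
with $w_i=0$ for all other $i$, and let $\bar m=m_0+M-1$. Our strategy keeps the levels up to $\bar m$. It returns the noise that would enter level $\bar m+1$ to the lower levels:
\begin{equation}\label{closure}
\left\{\begin{aligned}
dy^m&=a_my^m\,dt+\big(b_{m-1}y^{m-1}-w_{m-m_0}b_{\bar m}y^{\bar m}\big)dW,\qquad y^m(0)=0,\quad2\le m\le\bar m,\\
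u^{M}&=-R^{-1}B^\top(y^0+\cdots+y^{\bar m}),\qquad y^0=p^0,\quad y^1=p^1 .
\end{aligned}\right.
\end{equation}
This is a linear strategy of order $n\bar m+1$, with state $(W,y^1,\ldots,y^{\bar m})$.

\begin{Theorem}\label{upper}
Let Assumptions \ref{A1} and \ref{A2} hold. For both (\textbf{PG}) and (\textbf{PS}), the profile $u_k=u^M(W_k)$ has error at most $c\,4^Me^{-2\cL_{M-1}}$. Consequently,
\[
\varepsilon_d\le e^{cd}\,|\lambda_1\cdots\lambda_{\lfloor d/n\rfloor}|^2,\qquad d\ge1 .
\]
\end{Theorem}

\begin{proof}
By Lemma \ref{count}, $\sum_i|w_i|\le\prod_{i\ge0}(1+|\lambda_i|)<\infty$. The drift and diffusion matrices of (\ref{closure}) are therefore bounded in operator norm, uniformly in $M$. Hence $v=b_{\bar m}y^{\bar m}$ satisfies $\sup_t\E|v(t)|^2\le c$.

Put $y^m=0$ for $m>\bar m$. Since $w_M=1$, the SDE in (\ref{closure}) then holds for every $m\ge2$. The differences $\Delta^m=p^m-y^m$ vanish for $m\le1$, start from zero, and satisfy
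\[
d\Delta^m=a_m\Delta^m\,dt+(b_{m-1}\Delta^{m-1}+w_{m-m_0}v)\,dW .
\]
Repeated variation of constants gives
\begin{equation}\label{duh}
\sum_m\Delta^m(t)=\sum_{j\ge0}\ \int\limits_{0<s<t_1<\cdots<t_j<t}\ \sum_{i=0}^Mw_i\,\big(\mathbf k_j\bP(s)^{-1}\big)(m_0+i)\,v(s)\,dW(s)\,dW(t_1)\cdots dW(t_j).
\end{equation}
All the series converge absolutely in $L^2$, by (\ref{kernel}).

The polynomial $P_M$ vanishes at $\lambda_0,\ldots,\lambda_{M-1}$. At any other $\lambda\in\Lambda$ we have $|\lambda-\lambda_i|\le2|\lambda_i|$ for $i<M$. Thus every $F\in\mathfrak A_{m_0}$ satisfies
\[
\Big|\sum_iw_iF(m_0+i)\Big|=\Big|\sum_\lambda F_\lambda\lambda^{m_0}P_M(\lambda)\Big|\le2^Me^{-\cL_{M-1}}\|F\|_{m_0}.
\]
By It\^o's isometry, the $j$th term of (\ref{duh}) has norm at most $2^Me^{-\cL_{M-1}}c^{j+1}/\sqrt{(j+1)!}$. Summing over $j$ and applying Lemma \ref{equiv} proves the first assertion.

For large $d$, take $M=\lfloor(d-1)/n\rfloor-m_0+1$. Then $\cL_{\lfloor d/n\rfloor}-\cL_{M-1}=O(\ell_d)=O(d)$, which proves the second assertion. Small $d$ are covered by increasing $c$.
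\end{proof}

\section{The minimal order of scalar strategies}

\subsection{A matching lower bound}

We need two further assumptions.

\begin{Assumption}\label{A3}
We have $n=n'=1$. The functions $A,B,C,Q,R,H,\Gamma_1$ are $C^\infty$ on $[0,T]$, and $B$, $C$, $Q_b$ vanish nowhere. The solution $u^*$ is not identically zero.
\end{Assumption}

\begin{Assumption}[Separation]\label{A4}
There is $c_0>0$ such that $|\lambda-\lambda'|\ge|\lambda\lambda'|^{c_0}$ for all distinct $\lambda,\lambda'\in\Lambda$.
\end{Assumption}

\begin{Remark}
Assumption \ref{A4} holds if $r=1$, because then $\Lambda\subset\{\pm\varrho^i:i\ge0\}$ for some $\varrho\in(0,1)$. It also holds if the correlations are algebraic, by Liouville's argument. Indeed, $\lambda$ and $\lambda'$ are products of at most $h=O(\ell(\lambda\lambda'))$ generators. If $q$ is a common denominator of the generators, then $q^h(\lambda-\lambda')$ is a nonzero algebraic integer in a fixed number field. Its conjugates have modulus at most $e^{ch}$ and its norm has modulus at least $1$. Hence $|\lambda-\lambda'|\ge e^{-O(h)}$.
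\end{Remark}

The proof splits time at a point $\tau$. We show that many chaos components are present at time $\tau$, and that no combination of them has a negligible effect afterwards. Put $q^m=\Phi_m^{-1}p^m$, so that $dq^{m+1}=g_mq^m\,dW$ for $m\ge1$.

\begin{Lemma}\label{past}
Under Assumption \ref{A3}, there is $\tau\in(0,T)$ such that $\E|q^m(t)|^2\ge c^m/m!$ for all $m\ge2$ and $t\in[\tau,T]$. If $\xi_1\ne0$, the condition $u^*\not\equiv0$ follows from the other conditions.
\end{Lemma}

\begin{proof}
Since $Q_b\ne0$, we have $Q_a>0$. As $\omega_1<1$, it follows that $\mathsf Q_1=(1-\omega_1)Q_a+\omega_1(Q_a-Q_b)>0$.

Suppose $p^1\equiv0$. Its drift in (\ref{ladder}) then vanishes, so $\phi_1\equiv0$ and $\xi_1=0$. Its diffusion coefficient also vanishes, so $p^0\equiv0$, and hence $p\equiv0$. Thus either $\xi_1\ne0$ or $u^*\not\equiv0$ implies $p^1\not\equiv0$. In turn, $p^1\not\equiv0$ implies $u^*\not\equiv0$.

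Choose $0<\tau'<\tau<T$ with $\int_0^{\tau'}\E|q^1|^2dt>0$. The functions $|g_m|$ are bounded below uniformly in $m$ and $t$. Therefore
\[
\E|q^m(t)|^2\ge c^{m-1}\int_0^{\tau'}\frac{(t-s)^{m-2}}{(m-2)!}\,\E|q^1(s)|^2\,ds,\qquad t\ge\tau,
\]
which proves the claim.
\end{proof}

Let $\mathcal H_+$ be the space of square-integrable processes on $(\tau,T)$ that depend only on the increments of $W$ after $\tau$. For $m\ge m_0$, define $U_m\in\mathcal H_+$ by
\begin{equation}\label{U}
U_m(t)=\sum_{j\ge0}\int_{\tau<t_1<\cdots<t_j<t}\mathbf k_j(t_1,\ldots,t_j,t)(m)\,dW(t_1)\cdots dW(t_j).
\end{equation}
Solve (\ref{ladder}) from time $\tau$. On $(\tau,T)$, this expresses $p$ as a linear combination of $1$, $W(\tau)$ and the $q^m(\tau)$, $m\ge1$, with coefficients in $\mathcal H_+$. For $m\ge m_0$, the coefficient of $q^m(\tau)$ is $U_m$. Independence of increments and orthogonality of the chaoses give
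\begin{equation}\label{hankel}
\E\int_\tau^Tq^m(\tau)Z(t)p(t)\,dt=\|q^m(\tau)\|^2\,\langle Z,U_m\rangle,\qquad Z\in\mathcal H_+,\quad m\ge m_0 .
\end{equation}

We want to choose $Z$ so that $m\mapsto\langle Z,U_m\rangle$ is close to a prescribed geometric sequence. For this we use the Taylor expansion
\[
\mathbf g(T-s)\sim\sum_{i\ge0}\bg_is^i\qquad\text{in }\mathfrak A_{m_0}.
\]
Let $J=\nu+1$, and let $\mathcal P$ be the linear span of the products $\bg_{i_1}\,\theta\bg_{i_2}\cdots\theta^{J-1}\bg_{i_J}$. Call $\mu\in\Lambda$ \emph{accessible} if $\mathcal P$ contains a finite sum of the form
\begin{equation}\label{block}
E_\mu=[\mu]+\sum_{|\lambda|<|\mu|}c_\lambda[\lambda].
\end{equation}

\begin{Lemma}\label{access}
Under Assumption \ref{A3}, every generator is accessible, and there are accessible elements of arbitrarily small modulus.
\end{Lemma}

\begin{proof}
In the variable $s=T-t$, the equations of Lemma \ref{alg} read
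\[
\partial_s\bS=S-2A\bS-(Q_a-Q_b\bo)\bS^2+\frac{C^2\,\theta\bS}{1+H\theta\bS},\qquad
\partial_s\bP=\big(A+(Q_a-Q_b\bo)\bS\big)\bP .
\]
They determine the Taylor coefficients at $s=0$ recursively, as polynomials in $\bo,\theta\bo,\theta^2\bo,\ldots$. Treat these as indeterminates of weight $-2$, and give $s$ weight $1$.

By induction on the power of $s$, every monomial of $\bS$ has weight at least $1$. The part of weight $1$ solves $\partial_sX=S(T)+Q_b(T)\bo X^2$ with $X(0)=0$. It therefore equals
\[
S(T)\,\frac{\tanh(s\sqrt{\kappa\bo})}{\sqrt{\kappa\bo}},\qquad\kappa:=-S(T)Q_b(T)\ne0,
\]
read as a power series in $s$ and $\kappa\bo$. In the same way, every monomial of $\bP$ has weight at least $0$, and the part of weight $0$ is $\cosh(s\sqrt{\kappa\bo})$. Hence every monomial of $\mathbf g$ has weight at least $0$, and its part of weight $0$ is
\begin{equation}\label{cosh}
-C(T)\,\frac{\cosh(s\sqrt{\kappa\bo})}{\cosh(s\sqrt{\kappa\,\theta\bo})}.
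\end{equation}
In other words, $\bg_i$ is a polynomial of degree at most $i/2$, and the degree-$j$ part of $\bg_{2j}$ is the coefficient of $s^{2j}$ in (\ref{cosh}). In particular, each $\bg_i$ has finite support in $\Lambda$, and
\[
\bg_0=-C(T)[1],\qquad\bg_2=\mathrm{const}\cdot[1]-\frac{C(T)\kappa}2\sum_l\pi_l(1-\varrho_l)[\varrho_l].
\]

Let $\mathcal G$ be the span of the $\bg_i$. Since $\bg_0$ is a nonzero multiple of the unit, $\mathcal P$ contains $P(\theta)\bg$ for every $\bg\in\mathcal G$ and every polynomial $P$ of degree at most $\nu$. Now $(\theta-1)\prod_{l'\ne l}(\theta-\varrho_{l'})\,\bg_2$ is a nonzero multiple of $[\varrho_l]$. So every generator is accessible.

We claim that $\mathcal G$ is infinite-dimensional. Let $\varrho=\min_l|\varrho_l|$ and
\[
\alpha=\sum_{|\varrho_l|=\varrho}\pi_l,\qquad\alpha'=\sum_{|\varrho_l|=\varrho}\pi_l\varrho_l,\qquad\text{so that }|\alpha'|<\alpha .
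\]
A term $[\lambda]$ of $\bg_{2j}$ with $|\lambda|=\varrho^j$ can arise only from the degree-$j$ part, with every factor contributing modulus $\varrho$. The sum of the coefficients of these terms is therefore the coefficient of $s^{2j}$ in
\[
-C(T)\cosh(s\sqrt{\kappa\alpha})/\cosh(s\sqrt{\kappa\alpha'}).
\]
This function is not a polynomial, because its numerator has larger exponential type than its denominator. Hence the finite supports of the $\bg_i$ have an infinite union, which proves the claim.

Given $\delta>0$, there is consequently a nonzero $\bg\in\mathcal G$ whose coefficients vanish on the finite set $\{\lambda:|\lambda|\ge\delta\}$. Let $\mu$ have the largest modulus in its support. Then $|\mu|<\delta$. The operator $\theta+\mu$ removes a possible term $[-\mu]$, so a multiple of $(\theta+\mu)\bg$ has the form (\ref{block}).
\end{proof}

Taking a Taylor coefficient is not a bounded operation on $L^2$. The next proposition replaces it by integration against test functions, at a cost that is negligible on the scale $\cL_d\asymp d\ell_d$.

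\begin{Proposition}\label{key}
Let Assumption \ref{A3} hold, and fix $\epsilon\in(0,1)$ and $\beta\ge1$. Let $d$ be sufficiently large, and put $m_1=\lceil\sqrt d\,\rceil$. For every $\lambda\in\Lambda$ with $\ell(\lambda)\le\beta\ell_d$, there are $Z\in\mathcal H_+$ and real numbers $(c_{\lambda'})_{\lambda'\in\Lambda}$ such that
\[
\|Z\|\le e^{3\epsilon d\ell_d},\qquad\sum_{\lambda'}|c_{\lambda'}|\le\frac12,\qquad
\langle Z,U_{m_1+m}\rangle=\lambda^m+\sum_{\lambda'}c_{\lambda'}\lambda'^{\,m}\quad\text{for all }m\ge0 .
\]
\end{Proposition}

\begin{proof}
\emph{Step 1: factorization.} We choose a finite set $\mathcal B\subset\Lambda\setminus\{1\}$ of accessible elements with the following property. For large $d$, every $\lambda$ in question can be written as
\begin{equation}\label{fact}
\lambda=\mu_1\cdots\mu_h,\qquad\mu_i\in\mathcal B,\qquad hJ\le\epsilon d/\beta .
\end{equation}
Any factorization into elements of $\Lambda\setminus\{1\}$ satisfies
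\begin{equation}\label{hbound}
h\le\beta\ell_d/\ell(\bar\varrho).
\end{equation}
If $r\ge2$, then $\ell_d=o(d)$, and we let $\mathcal B$ be the set of generators.

If $r=1$, we add one accessible element $\mu$ of small modulus. Some positive power of each generator equals a positive power of $\mu$. So every $\lambda\in\Lambda$ is a power of $\mu$ times a product of at most $c_\mu$ generators, where $c_\mu$ does not depend on $\lambda$. This gives $h\le\beta\ell_d/\ell(\mu)+c_\mu$. Since $\ell_d=O(d)$, Lemma \ref{access} lets us choose $\mu$ so that (\ref{fact}) holds for large $d$.

For each $\mu\in\mathcal B$, fix $E_\mu$ as in (\ref{block}), together with an expression of it by the products spanning $\mathcal P$. Let $i_*$ be the largest Taylor index used, and put $D_0=J(i_*+1)+1$. By (\ref{hbound}), we can fix $\epsilon'>0$ such that $(D_0h+1)\epsilon'\le\epsilon\ell_d$ for large $d$. Set $\delta=e^{-\epsilon'd}$. Finally, fix an integer $D>D_0$, independent of $d$, such that
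\begin{equation}\label{D}
|\mu|^{-2d}\,\delta^{D-D_0}\le e^{-d}\qquad\text{for all }\mu\in\mathcal B .
\end{equation}

\emph{Step 2: test functions.} For large $d$, the intervals $I_j=(T-(j+1)\delta,T-j\delta)$, $0\le j\le d$, lie in $(\tau,T)$. For $i\le i_*$, let $\chi_{j,i}$ be the polynomial of degree less than $D$ on $I_j$, extended by zero, such that
\[
\int_{I_j}\chi_{j,i}(t)(T-t)^l\,dt=\mathbf 1_{\{l=i\}},\qquad0\le l<D .
\]
Rescaling $I_j$ to $(0,1)$ shows that $|\chi_{j,i}|\le c\,d^D\delta^{-i-1}$. By Taylor's formula,
\[
\Big\|\int\chi_{j,i}(t)\,\mathbf g(t)\,dt-\bg_i\Big\|_{m_0}\le c\,d^{2D}\delta^{D-i}.
\]
Take $\mu\in\mathcal B$ and any $J$ consecutive intervals, ordered in time. Form the combination of tensor products of the $\chi_{j,i}$ that corresponds to our expression of $E_\mu$. We obtain a function $\chi$ on the product of these intervals such that
\[
\widetilde E:=\int\chi(t_1,\ldots,t_J)\,\mathbf g(t_1)\,\theta\mathbf g(t_2)\cdots\theta^{J-1}\mathbf g(t_J)\,dt_1\cdots dt_J
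\]
satisfies, for large $d$,
\begin{equation}\label{chi}
\|\widetilde E-E_\mu\|_{m_0}\le\delta^{D-D_0},\qquad\|\chi\|\le\delta^{-D_0}.
\end{equation}
Here the powers of $d$ have been absorbed in one factor $\delta^{-1}$.

\emph{Step 3: concatenation.} Divide $I_{hJ},\ldots,I_1$ into $h$ consecutive groups of $J$ intervals, ordered in time. On the $i$th group, take $\chi_i$ and $\widetilde E_i$ as in (\ref{chi}) for $\mu_i$. The function $\chi_1\otimes\cdots\otimes\chi_h$ is supported in $\{\tau<t_1<\cdots<t_{hJ}<T-\delta\}$. Let $V$ be its iterated It\^o integral, with $V=1$ if $h=0$, and put $Z_0(t)=\delta^{-1}\mathbf 1_{I_0}(t)V$. Then
\[
\|Z_0\|\le\delta^{-D_0h-1}\le e^{\epsilon d\ell_d}.
\]
By (\ref{kernel}), (\ref{U}) and It\^o's isometry, $\langle Z_0,U_{m_1+m}\rangle=F(m)$, where
\[
F=\theta^{m_1+hJ}\widetilde{\bP}\ \prod_{i=1}^h\theta^{e_i}\widetilde E_i,\qquad
\widetilde{\bP}=\frac1\delta\int_{I_0}\bP(t)\,dt,\qquad e_i=m_1+(i-1)J\in[\sqrt d,2d].
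\]

Since $\bP(T)=[1]$, we have $\|\theta^{m_1+hJ}\widetilde{\bP}-[1]\|_0\le c\delta$. By (\ref{block}), (\ref{D}) and (\ref{chi}), there is $\vartheta<1$, depending only on the $E_\mu$, such that
\[
\big\|\mu_i^{-e_i}\theta^{e_i}\widetilde E_i-[\mu_i]\big\|_0=|\mu_i|^{-e_i}\big\|\widetilde E_i-[\mu_i]\big\|_{e_i}\le e^{-d}+c\,\vartheta^{\sqrt d}.
\]
There are at most $d+1$ factors, and each has error $o(1/d)$. With $\Pi=\prod_i\mu_i^{e_i}$, it follows that $\|F/\Pi-[\lambda]\|_0\le\frac12$ for large $d$. Moreover, by (\ref{fact}),
\[
\log(1/|\Pi|)\le(m_1+hJ)\,\ell(\lambda)\le2\epsilon d\ell_d
\]
for large $d$. Thus $Z=Z_0/\Pi$ has the required properties.
\end{proof}

The separation condition is used only in the following lemma.

\begin{Lemma}\label{poly}
Under Assumption \ref{A4}, every polynomial $P(\zeta)=\sum_{i=0}^d\alpha_i\zeta^i$ with $\max_i|\alpha_i|=1$ satisfies $\max_{j\le d}|P(\lambda_j)|\ge e^{-\cL_d-cd}$.
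\end{Lemma}

\begin{proof}
Fix $j\le d$. If $|\ell_i-\ell_j|\ge1$, then $|\lambda_i-\lambda_j|\ge|\lambda_i|/2$. By Lemma \ref{count}, there are $O(\ell_d^{\,r-1})$ other indices $i\le d$ with $i\ne j$. For these, Assumption \ref{A4} gives $|\lambda_i-\lambda_j|\ge e^{-2c_0\ell_d}$. Since $\ell_d^{\,r}=O(d)$,
\[
\prod_{i\le d,\ i\ne j}|\lambda_i-\lambda_j|\ge e^{-\cL_d-cd}.
\]
The coefficients of $\prod_{i\le d,\,i\ne j}(\zeta-\lambda_i)$ have modulus at most $2^d$. The claim now follows from Lagrange's interpolation formula at $\lambda_0,\ldots,\lambda_d$.
\end{proof}

We can now prove the main result.

\begin{Theorem}\label{lower}
Let Assumptions \ref{A1}, \ref{A2}, \ref{A3} and \ref{A4} hold. Then, for both (\textbf{PG}) and (\textbf{PS}),
\[
\varepsilon_d=|\lambda_1\lambda_2\cdots\lambda_d|^{2+o(1)}\quad(d\to\infty),\qquad
d(\varepsilon)\asymp\Big(\log\frac1\varepsilon\Big)^{r/(r+1)}\quad(\varepsilon\to0).
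\]
If $\Lambda$ is generated by $r$ of the correlations, say $\varrho_1,\ldots,\varrho_r$, then
\begin{equation}\label{explicit}
\log\frac1{\varepsilon_d}\sim\frac{2r}{r+1}\Big(r!\prod_{l=1}^r\log\frac1{|\varrho_l|}\Big)^{1/r}d^{\,1+1/r}.
\end{equation}
\end{Theorem}

\begin{proof}
Since $d=o(\cL_d)$, Theorem \ref{upper} gives $\varepsilon_d\le e^{-(2+o(1))\cL_d}$. For the converse, note that $B/R$ is bounded and bounded away from zero. By Lemma \ref{equiv} and Proposition \ref{exact}, it suffices to bound $\|p-y\|$ from below, uniformly over the outputs $y$ of systems (\ref{filter}) of order $d$ driven by $W$.

Fix $\epsilon\in(0,1)$ and let $d$ be large. Put $\sigma=\lceil\epsilon d\rceil$ and $m_2=\lceil\sqrt d\,\rceil+\sigma$. Consider
\[
X=\sum_{i=0}^d\alpha_i\,\frac{q^{m_2+i}(\tau)}{\|q^{m_2+i}(\tau)\|^2}.
\]
There are $d+1$ coefficients. We can therefore choose them with $\max_i|\alpha_i|=1$ so that $X$ is orthogonal to the $d$ components of $Y(\tau)$. Also $\E X=0$, and $\|X\|\le e^{cd\log d}$ by Lemma \ref{past}.

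By the linearity of (\ref{filter}), the restriction of $y$ to $(\tau,T)$ is a combination of $1$ and the components of $Y(\tau)$, with coefficients in $\mathcal H_+$. It is thus orthogonal to $XZ$ for every $Z\in\mathcal H_+$. From (\ref{hankel}) and the independence of $X$ and $Z$, we obtain
\begin{equation}\label{cs}
\|X\|\,\|Z\|\,\|p-y\|\ge\Big|\sum_{i=0}^d\alpha_i\langle Z,U_{m_2+i}\rangle\Big| .
\end{equation}

Let $P(\zeta)=\sum_i\alpha_i\zeta^i$. Choose $\lambda\in\Lambda$ to maximize $|\lambda^\sigma P(\lambda)|$, and call the maximum $\mathfrak M$. By Lemma \ref{poly},
\[
(d+1)e^{-\sigma\ell(\lambda)}\ge\mathfrak M\ge e^{-\sigma\ell_d-\cL_d-cd}\ge e^{-\cL_d-2\epsilon d\ell_d}.
\]
Since $\cL_d\le d\ell_d$, this implies $\ell(\lambda)\le4\ell_d/\epsilon$. Take $Z$ from Proposition \ref{key} for this $\lambda$, with $\beta=4/\epsilon$. The right-hand side of (\ref{cs}) becomes
\[
\Big|\lambda^\sigma P(\lambda)+\sum_{\lambda'}c_{\lambda'}\lambda'^{\,\sigma}P(\lambda')\Big|\ge\frac{\mathfrak M}2 .
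\]
As $d\log d=o(d\ell_d)$, we conclude that
\[
\|p-y\|\ge e^{-\cL_d-6\epsilon d\ell_d}
\]
for all $d$ beyond a threshold that does not depend on $y$. Since $d\ell_d\asymp\cL_d$ and $\epsilon$ is arbitrary, the first formula follows. The second follows from $\cL_d\asymp d^{1+1/r}$.

If $\varrho_1,\ldots,\varrho_r$ generate $\Lambda$, they are multiplicatively independent. Counting lattice points in a simplex gives
\[
\#\{\lambda:\ell(\lambda)\le x\}\sim\frac{x^r}{r!\prod_l\ell(\varrho_l)}.
\]
Hence $\ell_d\sim(r!\,d\prod_l\ell(\varrho_l))^{1/r}$ and $\cL_d\sim\frac r{r+1}d\ell_d$, which is (\ref{explicit}).
\end{proof}

\begin{Remark}
The proof does not use the way in which $Y(\tau)$ is produced. The lower bound therefore holds for every strategy that, after time $\tau$, is affine in $d$ arbitrary square-integrable functionals of the past, with coefficients in $\mathcal H_+$. It does not cover general nonlinear dependence on those functionals.
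\end{Remark}

\subsection{Comparison with independent noises and with truncation}

Propositions \ref{ricprop} and \ref{exact} remain valid when all correlations are zero. In that case $\omega_m=1/N$ and $\Sigma_m=\Sigma_\infty$ for $m\ge1$, and $\Sigma_\infty$ and $\Sigma_0$ are the functions $\Sigma$ and $K$ of \cite{SS}. The coefficients $a_m,b_m$ do not depend on $m\ge1$. Hence $(W,p-p^0)$ solves a closed linear SDE, and $\varepsilon_{n+1}=0$. The same holds for arbitrary correlations if $Q_b\equiv0$.

If $C\equiv0$, then $b_m=0$ and $p=p^0+p^1$, so again $\varepsilon_{n+1}=0$. The solution is then Gaussian, and its finite order parallels the theorem of \cite{HT}. Theorem \ref{lower} shows that the term $Cz_k$ rules out exact linear strategies of finite order, although the signals remain exogenous and Gaussian.

One could also discard all levels $m\ge d$ in (\ref{ladder}). Under Assumption \ref{A3}, Lemma \ref{past} and the bound $\E|p^m|^2\le c^{m+1}/m!$ show that this strategy has error $e^{-(1+o(1))d\log d}$. It therefore needs order $(1+o(1))\log(1/\varepsilon)/\log\log(1/\varepsilon)$, which is much larger than the order needed by (\ref{closure}).

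\section{Examples}

Take the coefficients of the numerical example in \cite{SS}:
\[
A=0.1,\quad B=2,\quad C=Q=H=1,\quad R=5,\quad G=2,\quad\Gamma_0=\Gamma_1=0.5,\quad\eta_0=\eta_1=1,
\]
with $f=0$ and $x_k(T)=W_k(T)$. Assumptions \ref{A1} and \ref{A3} hold for both problems and every $N\ge2$. With independent noises, order $2$ is exact.

First let $W_k=\sqrt\rho\,B_0+\sqrt{1-\rho}\,B_k$, where $0<\rho<1$ and $B_0,\ldots,B_N$ are independent Brownian motions. This is a common noise that the agents cannot separate from their own. Then $\lambda_i=\rho^i$, and Theorem \ref{lower} gives
\[
\varepsilon_d=\rho^{(1+o(1))d^2},\qquad d(\varepsilon)\sim\sqrt{\frac{\log(1/\varepsilon)}{\log(1/\rho)}} .
\]

Next take four agents with
\begin{equation}\label{four}
(\rho_{jk})=\begin{pmatrix}1&\varrho_1&\varrho_2&\varrho_3\\\varrho_1&1&\varrho_3&\varrho_2\\\varrho_2&\varrho_3&1&\varrho_1\\\varrho_3&\varrho_2&\varrho_1&1\end{pmatrix}.
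\end{equation}
The eigenvalues are $1+s\varrho_1+s'\varrho_2+ss'\varrho_3$ with $s,s'=\pm1$. They are positive in the three cases below, to which (\ref{explicit}) applies.
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|c|c|c}
(\varrho_1,\varrho_2,\varrho_3)&r&\log(1/\varepsilon_d)\sim&d(\varepsilon)\asymp\\\hline
(\frac12,\frac14,\frac18)&1&(\log2)\,d^2&(\log1/\varepsilon)^{1/2}\\
(\frac12,\frac13,\frac16)&2&\frac43(2\log2\,\log3)^{1/2}\,d^{3/2}&(\log1/\varepsilon)^{2/3}\\
(\frac12,\frac13,\frac15)&3&\frac32(6\log2\,\log3\,\log5)^{1/3}\,d^{4/3}&(\log1/\varepsilon)^{3/4}
\end{array}
\]

\begin{Remark}
Assumption \ref{A4} cannot be dropped from Theorem \ref{lower}. Let the triple in (\ref{four}) range over $(0,\frac13)^3$, and regard strategies as functionals of each agent's own noise. By (\ref{mehler}), the costs are continuous in the triple, uniformly on bounded sets of strategies. By coercivity, the error of a fixed profile is also continuous. So each $\varepsilon_d$ is upper semicontinuous.

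The triples of rank one are dense, and they satisfy $\varepsilon_d<e^{-d^{3/2}}$ for large $d$ by Theorem \ref{upper}. By Baire's theorem, this inequality holds for infinitely many $d$ on a dense $G_\delta$ set of triples. The triples of rank three also form a dense $G_\delta$ set. On the intersection, $\cL_d\asymp d^{4/3}$, so the conclusion of Theorem \ref{lower} fails.
\end{Remark}

\section{Conclusion}

We have constructed low-order linear decentralized strategies for backward linear-quadratic games and teams with correlated noises. For smooth nondegenerate scalar systems with separated correlations, their error has the best possible logarithmic asymptotics, which depend only on the products of the correlations.

Three questions remain open here: (i) a matching lower bound for vector states, where the factors in (\ref{kernel}) do not commute; (ii) the minimal order when different agents face different lists of correlations; (iii) whether nonlinear strategies with controlled Lipschitz constants can improve the exponent $r/(r+1)$.

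\end{document}
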